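# When Can Kriging Be Learned? Sharp Efficiency Thresholds for Multivariate Spatial-Temporal Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kriging is optimal when the covariance is known. We determine when its accuracy can be matched if the covariance is unknown, nonparametric and nonstationary in space. The data are $p$ variables recorded at $n$ sites and $T$ times. They are driven by a fixed number of $\kappa$-smooth Gaussian factor fields of strength $p^{1-\gamma}$, and each site has its own unknown nugget covariance. Put $M=(np^{1-\gamma})^{1/\kappa}$. We prove that some predictor attains the risk of the ideal space-time kriging predictor, with ratio tending to one uniformly over the model, if and only if $p=o(T)$ and $M=o(\min\{n,T\})$. The condition is the same whether the field has one spatial loading function or infinitely many, and a polynomial-time predictor attains it. We also find the exact order of the minimax loss of efficiency for spatial kriging. Without a lower bound on factor strength the threshold is unchanged, but the sum $p+M$ is replaced by the product $pM$ in our polynomial-time guarantee. The low-degree conjecture implies that this product is essentially necessary.

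## 1 Introduction

Monitoring networks record many variables at many stations over long periods, and a main use of these records is to map the variables where there is no station. The best map is given by kriging. Its weights depend on the covariance across space, time and variables, which is never known.

Chen, Yun, Chen and Yao (2020) proposed to learn this covariance without a parametric form and without spatial stationarity. They represent the $p$ variables by $r$ factor fields and the factor fields by $d$ unknown smooth loading functions, and they estimate both from the replication in time. For fixed $d$ they bound the prediction error at a new site. This leaves open whether a learned predictor can be as good as kriging, and how much data that takes.

In this paper we answer both questions. The criterion is the classical one in spatial statistics: the ratio of the mean squared error of a predictor to that of kriging with the true covariance. We require the ratio to approach one uniformly over all fields in the model. The answer is governed by one number,

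$$M=(np^{1-\gamma})^{1/\kappa}. \tag{1}$$

This is the number of spatial basis functions needed to bring the approximation error down to the error with which a single coefficient can be measured. Efficiency is attainable exactly when the numbers of sites and of time points are both large compared with $M$, and the number of time points is large compared with $p$.

### 1.1 Related works

The model and the device of splitting the sites to remove the nugget come from Huang, Yao and Zhang (2016) and Chen, Yun, Chen and Yao (2020). Theorem 5.12 of the latter paper bounds the prediction error per variable by a sum that contains $p^\gamma/T$. For fixed $d$ and $M=o(n)$, the kriging error per variable has order $1/(np)$. That bound therefore reaches the right order only if $T\gtrsim np^{1+\gamma}$. Chen, Xia, Cai and Fan (2020) and Han et al. (2020) obtain sharper loading estimates by iterative projection, under finite ranks and signal-to-noise conditions.

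Asymptotic efficiency of kriging with an incorrect or estimated covariance was studied by Stein (1988) and Putter and Young (2001). Kirchner and Bolin (2022) give necessary and sufficient conditions on a pair of true and assumed covariances. These results do not say how much data is needed to find an adequate covariance in a nonstationary class. Siviero, Chautru and Clémençon (2022) bound the excess risk of plug-in kriging for stationary fields.

In functional data analysis, plug-in prediction goes back to Yao, Müller and Wang (2005). Minimax rates are known for means, covariances and eigenfunctions (Cai and Yuan, 2011; Koltchinskii, Lounici and Tsybakov, 2015; Bourarach et al., 2026; Yan and Yao, 2026). The interpolation term in our rate is analogous to the common-design term of Cai and Yuan. Rates for these objects do not determine the efficiency of kriging, which involves an inverse covariance and a benchmark that changes from field to field.

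Our predictor starts from the shrinkage rule of Efron and Morris (1972), which Matsuda (2022) applied blockwise to multivariate sequences. The analysis uses the standard bound for singular value thresholding (Bunea, She and Wegkamp, 2011; Koltchinskii, Lounici and Tsybakov, 2011). The computational barrier is that of tensor PCA (Zhang and Xia, 2018).

### 1.2 Contribution

Theorem 5.6 gives a necessary and sufficient condition for uniform efficiency. The benchmark knows all covariances and sees the whole past and future. We know of no earlier condition of this kind for a nonparametric, nonstationary class. The condition does not involve $d$, so the finite-rank assumption is not needed for efficiency and does not lower the threshold.

Theorem 5.7 gives the minimax loss of efficiency for spatial kriging, jointly in $n,p,T,\gamma$ and $d$, with no logarithmic gap. One predictor attains it without knowing $\gamma$, $d$ or the exact smoothness.

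Theorem 5.8 shows that the usual factor strength condition does not affect the statistical threshold. Its role is computational.

### 1.3 Notation and Organization

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\|\cdot\|_{\mathcal S}$ for the $L_2$ norm on $\mathcal S=[0,1]^2$. Singular values $\sigma_j$ and eigenvalues $\lambda_j$ are in decreasing order. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the fixed quantities $r,\kappa,m,C_0$ introduced below.

Section 2 states the model. Sections 3 and 4 construct the predictor, Section 5 contains the results, and Section 6 concludes. The proofs are in the Appendix.

## 2 Model

At sites $s_1,\dots,s_n\in\mathcal S$ and times $t=1,\dots,T$ we observe

$$y_t(s_i)=\xi_t(s_i)+\varepsilon_t(s_i)\in\mathbb R^p,\qquad \xi_t(s)=Bf_t(s). \tag{2}$$

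Here $B$ is an unknown $p\times r$ matrix with $p\ge r$, and $f_t(\cdot)$ is a latent field. The nugget $\varepsilon_t(s_i)$ has an unknown covariance $D_i$ and may be serially correlated.

### 2.1 Spatial rank

The field has *spatial rank at most $d$* if $f_t(s)=\sum_{j\le d}a_j(s)x_{tj}$ for deterministic functions $a_j$ and random vectors $x_{tj}\in\mathbb R^r$. We allow $d=\infty$, which means no restriction. A field written without its argument, such as $y_t$, denotes the stacked vector of its values at the sites, except inside $\|\cdot\|_{\mathcal S}$.

### 2.2 Kriging benchmarks

The spatial kriging predictor is $\xi_t^o(s)=E\{\xi_t(s)\mid y_t\}$. Its risk and the risk of space-time kriging are

$$R_0=E\|\xi_t-\xi_t^o\|_{\mathcal S}^2,\qquad R_\infty=E\|\xi_t-E(\xi_t\mid y_u,\ u\in\mathbb Z)\|_{\mathcal S}^2 .$$

A predictor $\hat\xi_1(\cdot),\dots,\hat\xi_T(\cdot)$ is any function of the data. Define

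$$\mathrm{Risk}(\hat\xi)=\frac1T\sum_{t}E\|\hat\xi_t-\xi_t\|_{\mathcal S}^2,\qquad \mathrm{Reg}(\hat\xi)=\frac1T\sum_{t}E\|\hat\xi_t-\xi^o_t\|_{\mathcal S}^2 .$$

Always $R_\infty\le\mathrm{Risk}\le(R_0^{1/2}+\mathrm{Reg}^{1/2})^2$. If the time points are independent, then $R_\infty=R_0$ and $\mathrm{Risk}=R_0+\mathrm{Reg}$. A sequence of predictors is *uniformly efficient* on a class $\mathcal P$ if $\sup_{\mathcal P}\mathrm{Risk}/R_\infty\to1$.

## 3 Estimation

The procedure uses $r$, the constant $C_0$ of Section 5, and an integer $m\ge\kappa-1$.

### 3.1 Partitioned sites and times

Tile $\mathcal S$ by congruent squares with side between $C_0n^{-1/2}$ and $2C_0n^{-1/2}$. Under Assumption 5.1 we can form disjoint sets $\mathcal S_1,\mathcal S_2,\mathcal S_3$, each holding one site from every tile. By local polynomial reproduction (Wendland, 2005, Theorem 3.14), for large $n$ there are operators

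$$\mathcal I_lg(s)=\sum_{s_i\in\mathcal S_l}c_{li}(s)g(s_i),\qquad l=1,2,3,$$

that reproduce polynomials of degree at most $m$. The weights satisfy $\sum_i|c_{li}(s)|\le2$ and vanish unless $|s-s_i|\le Cn^{-1/2}$.

Let $\mathcal W_\ell\subset\mathbb R^n$ consist of the site values of piecewise polynomials of degree at most $m$ on the $4^\ell$ dyadic squares. These spaces are nested. Put $J_\ell=r\binom{m+2}{2}4^\ell$, so that $n_\ell:=r\dim\mathcal W_\ell\le J_\ell$.

Cut the time axis into eight consecutive segments of nearly equal length. To predict on one segment, we use the other three of the same parity for Steps 1, 2 and 3, one for each step. The symbol $\operatorname{ave}$ denotes the time average over the segment in use.

### 3.2 Variable loading space

**Step 1.** Let the columns of $\Phi$ be an orthonormal basis of $\mathcal W_{\ell_0}$, where $\ell_0$ is a large constant. Put

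$$Y_t^{(l)}=\Phi^\top[\mathcal I_ly_t(s_1),\dots,\mathcal I_ly_t(s_n)]^\top .$$

Let $\hat B$ hold the $r$ leading orthonormal eigenvectors of $\hat M_B$, the symmetric part of $\operatorname{ave}Y_t^{(1)\top}Y_t^{(2)}$.

### 3.3 Nugget covariances

**Step 2.** For each site choose $l\ne l'$ with $s_i\notin\mathcal S_l\cup\mathcal S_{l'}$. Take the symmetric part of

$$\operatorname{ave}\{y_t(s_i)-\mathcal I_ly_t(s_i)\}\{y_t(s_i)-\mathcal I_{l'}y_t(s_i)\}^\top \tag{3}$$

and clip its eigenvalues to $[C_0^{-1},C_0]$. Call the result $\hat D_i$. Reduce the data to $r$ variables by

$$z_t(s_i)=G_iy_t(s_i),\qquad G_i=(\hat B^\top\hat D_i^{-1}\hat B)^{-1}\hat B^\top\hat D_i^{-1}.$$

Since $G_i\hat B=I$ and $\|G_i\|\le C_0$, the reduced nugget covariance $\Omega_i=G_iD_iG_i^\top$ has eigenvalues in $[C_0^{-1},C_0^3]$.

**Step 3.** Apply (3) to $z_t$, symmetrize, and clip to $[C_0^{-1},C_0^3]$. Call the result $\hat\Omega_i$. We write $D,\hat D,G,\Omega,\hat\Omega$ for the block diagonal matrices.

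## 4 Prediction

### 4.1 Spatial Prediction

**Step 4.** Let $\tau_\ell=C_\tau(J_\ell/T)^{1/2}$ for a large constant $C_\tau$, and let $\bar\ell$ be the last level with $\tau_\ell\le1$. Choose an orthogonal matrix $O$ whose first $n_\ell$ columns span $\hat\Omega^{-1/2}(\mathcal W_\ell\otimes\mathbb R^r)$ for every $\ell\le\bar\ell$. Put

$$u_t=O^\top\hat\Omega^{-1/2}z_t .$$

Coordinates $n_{\ell-1}+1,\dots,n_\ell$ are said to have level $\ell$, where $n_{-1}=0$. Let $\bar u_t$ consist of the coordinates of level at most $\bar\ell$. Write $S=\operatorname{ave}\bar u_t\bar u_t^\top=LL^\top$ with $L$ lower triangular. The plug-in kriging rule is

$$(I-S^{-1})\bar u_t=\tilde\Theta L^{-1}\bar u_t,\qquad \tilde\Theta=L-L^{-\top}.$$

Partition $\tilde\Theta$ into two rectangles for each level $\ell$:

- the *row block*, with rows of level $\ell$ and columns of level at most $\ell$;
- the *column block*, with columns of level $\ell$ and rows of level less than $\ell$.

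In both blocks replace each singular value $\sigma$ by $(\sigma-\tau_\ell)_+$. Call the resulting matrix $\hat\Theta$, and let $\hat\theta_t$ be $\hat\Theta L^{-1}\bar u_t$ padded with zeros. If $\lambda_{\min}(S)<1/C_\tau$, use $\bar u_t$ in place of $\hat\Theta L^{-1}\bar u_t$. The predictor is

$$\check\xi_t=(I_n\otimes\hat B)\hat\Omega^{1/2}O\hat\theta_t,\qquad \hat\xi_t(s)=\mathcal I_1\check\xi_t(s). \tag{4}$$

No spatial rank is selected in advance. The thresholding chooses a separate rank at each resolution. The number of arithmetic operations is polynomial in $n,p,T$.

### 4.2 Spatial-Temporal Prediction

To use serial dependence, stack $y_{t-w}(s_i),\dots,y_{t+w}(s_i)$. The stacked data follow (2) with $(2w+1)p$ variables and $(2w+1)r$ factors. Apply (4) to them and keep the middle block. At the first and last $w$ times, use (4) without stacking. The window $w$ tends to infinity slowly.

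## 5 Asymptotic properties

Fix $r$, $\kappa>0$, and a constant $C_0\ge3$ that is large enough in terms of $r$ and $\kappa$. Write $b=p^{1-\gamma}$ with $\gamma\in[0,1]$, so that $M^\kappa=nb$. In asymptotic statements $n\to\infty$, and $p,T,d,\gamma$ depend on $n$ in any way.

**Assumption 5.1. Sites.** Every axis-parallel square in $\mathcal S$ with side $h\ge C_0n^{-1/2}$ contains between $nh^2/C_0$ and $C_0nh^2$ sites.

**Assumption 5.2. Nuggets.** The processes $f,\varepsilon(s_1),\dots,\varepsilon(s_n)$ are independent, centered, Gaussian and stationary in time. The eigenvalues of each $D_i$ lie in $[C_0^{-1},C_0]$.

**Assumption 5.3. Smoothness.** The map $s\mapsto f_t(s)$ has Hölder norm of order $\kappa$ at most $C_0$ with respect to $(E|\cdot|^2)^{1/2}$. That is, its mean-square derivatives up to order $\lceil\kappa\rceil-1$ are bounded by $C_0$, and the highest ones are Hölder with exponent $\kappa-\lceil\kappa\rceil+1$ and constant $C_0$.

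**Assumption 5.4. Dynamics.** The spectral density matrix $F$ of any finite collection of the series $f_t(s)$ and $\varepsilon_t(s_i)$ satisfies $F(\phi)\preceq e^{C_0|\phi-\phi'|}F(\phi')$ for all real $\phi,\phi'$. The $\beta$-mixing coefficient of $\{y_t\}$ satisfies $\beta(\lceil T/10\rceil)\le C_0(npT)^{-2}$.

**Assumption 5.5. Factor strength.** $C_0^{-1}bI\preceq B^\top B\preceq C_0bI$ and $\int_{\mathcal S}\operatorname{Var}f_t(s)\,ds\succeq C_0^{-1}I$.

Assumption 5.4 holds for independent time points. When $T\ge C\log(np)$, it also covers coefficients $x_{tj}$ that follow a fixed stable vector autoregression with nonsingular innovations. No condition is placed on gaps between spatial eigenvalues.

Let $\mathcal P_d$ be the class of laws with spatial rank at most $d$ that satisfy these assumptions.

**Theorem 5.6.** *A uniformly efficient sequence of predictors on $\mathcal P_d$ exists if and only if*

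$$\frac pT\to0,\qquad \frac MT\to0,\qquad \frac Mn\to0. \tag{5}$$

*Under (5), the predictor of Section 4.2 is uniformly efficient on $\mathcal P_\infty$ if $w\to\infty$ slowly enough.*

For example, take $\kappa=2$ and $\gamma=0$. Then (5) says $p\ll n$ and $T\gg\sqrt{np}$, so efficiency is possible with far fewer time points than sites. If $\kappa\le1$, then $M\ge n$ and no length of record is sufficient. Adding variables makes (5) harder to meet, because it improves the benchmark.

The next result quantifies the loss of efficiency. Put

$$\rho=\Big(\frac Mn\Big)^{\kappa}+\frac pT+\rho_A,\qquad
\rho_A=\min\left\{\Big(\frac MT\Big)^{1/2},\ (d\wedge M)^{\frac{\kappa-1}{\kappa+1}}\Big(\frac MT\Big)^{\frac{\kappa}{\kappa+1}}\right\}.$$

**Theorem 5.7.** *There are constants $n_0,c,C$ such that the following hold for $n\ge n_0$ and all $p,T,d,\gamma$.*

*(i) If $\rho\le c$, the predictor (4) satisfies $\sup_{\mathcal P_d}\mathrm{Reg}/R_0\le C\rho$.*

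*(ii) Every predictor satisfies $\sup_{\mathcal P_d}\mathrm{Reg}/R_0\ge c\min(1,\rho)$. This remains true if the time points are independent and $D_i=I$ is known.*

The three terms of $\rho$ are the costs of not knowing the field between the sites, the variable loadings, and the spatial covariance. For $\kappa>1$, the last has order $(M/T)^{1/2}$ until $T$ reaches $M(d\wedge M)^2$, and it decreases faster afterwards. In the first range, the least favorable fields have about $(T/M)^{1/2}$ weak components whose fine-scale features can be predicted from their coarse-scale features.

Finally, let $\mathcal P_d^+$ be the class obtained by replacing Assumption 5.5 with

$$\|B\|^2\le C_0b,\qquad \sum_iE|\xi_t(s_i)|^2\ge1 .$$

Factors may now be weak, or present only at fine scales. Consider also the following detection problem. One observes $J\times p$ matrices $Z_1,\dots,Z_T$ and tests

$$Z_t=N_t\qquad\text{against}\qquad Z_t=\sqrt2\,x_t\,av^\top+N_t. \tag{6}$$

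The $x_t$ and the entries of the $N_t$ are standard normal, $a$ and $v$ are uniform on $\{\pm J^{-1/2}\}^J$ and $\{\pm p^{-1/2}\}^p$, and all are independent.

**Theorem 5.8.** *(i) A uniformly efficient sequence of predictors on $\mathcal P_d^+$ exists if and only if (5) holds.*

*(ii) If also $pM/T\to0$, it can be computed in polynomial time.*

*(iii) Assume (5). Any polynomial-time predictor that is uniformly efficient on $\mathcal P_1^+$ yields a polynomial-time test for (6), with $J=\lfloor cM\rfloor$, whose two error probabilities tend to zero. On the other hand, the projection of the likelihood ratio of (6) on polynomials of degree at most $k$ has $L_2$ norm tending to one under the null whenever $k(T+k)=o(pM)$.*

If $T\le(pM)^{1-c}$, part (iii) allows $k$ to be a positive power of $pM$. The low-degree conjecture (Kunisky, Wein and Bandeira, 2019), applied to (6), then excludes uniformly efficient prediction in polynomial time. This consequence is conditional. The theorem itself is not.

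## 6 Summary

A nonparametric, nonstationary covariance can be learned well enough to match kriging exactly when (5) holds. Spatial rank affects the speed at which efficiency is approached, but not the threshold.

The results assume Gaussian data, evenly spread sites, well-conditioned nuggets and a fixed number of variable factors. The lower bounds concern the whole smoothness class and do not rule out efficiency in smaller stationary or parametric families. For space-time kriging under serial dependence we have found the threshold, but not the sharp rate.

## Appendix A Proofs

Throughout, $n$ is large and $\delta=(M/n)^\kappa=nb\cdot n^{-\kappa}$. Lemmas A.1–A.8 hold on $\mathcal P_d^+$.

### A.1 Preliminaries

Let $g$ be a random field in $\mathbb R^q$ with Hölder norm at most $H$, and let $v$ be any vector of site values. Then, uniformly in $q$,

$$\sup_sE|g(s)-\mathcal I_lg(s)|^2\lesssim H^2n^{-\kappa},\qquad E\operatorname{dist}^2(g,\mathcal W_\ell\otimes\mathbb R^q)\lesssim nH^2J_\ell^{-\kappa}, \tag{A.1}$$

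$$n\|\mathcal I_lv\|_{\mathcal S}^2\lesssim|v|^2,\qquad E|g|^2\lesssim nE\|g\|_{\mathcal S}^2+H^2n^{1-\kappa}. \tag{A.2}$$

The bounds (A.1) follow from Taylor's theorem. The first bound in (A.2) follows from $|\mathcal I_lv(s)|^2\le2\sum_i|c_{li}(s)||v_i|^2$ and $\int|c_{li}|\lesssim1/n$. For the second, replace $g$ by its Taylor polynomial on each tile. Each tile has boundedly many sites, and the supremum of a polynomial on a tile is comparable to its root mean square there. Note also that the matrix $(c_{li}(s_j))_{j,i}$ has bounded absolute row and column sums, and hence bounded norm.

Under Assumption 5.5, applying (A.1) and (A.2) to linear combinations of the coordinates of $f_t$ gives

$$\textstyle\sum_i\operatorname{Var}f_t(s_i)\succeq cnI. \tag{A.3}$$

In particular, $\mathcal P_d\subset\mathcal P_d^+$.

Let $x_t$ be a fixed linear image of finitely many $f_t(s)$ and $\varepsilon_t(s_i)$. By Assumption 5.4, its spectral density is within a factor $e^{\pi C_0}$ of its average over frequencies. Hence

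$$\textstyle\operatorname{Var}(\sum_ta_t^\top x_t)\asymp\sum_t\operatorname{Var}(a_t^\top x_t)\quad\text{for all vectors }a_t. \tag{A.4}$$

Our upper bounds on $\mathrm{Reg}$ use Assumption 5.4 only through the upper bound in (A.4) and through $\beta(\lceil T/8\rceil)\lesssim(npT)^{-2}$.

**Lemma A.1.** *Let $x_t,x_t'$ be such linear images with covariances at most $I$, and let $z\ge1$. Each of the following holds with probability at least $1-2e^{-z}$.*

*(a) If the dimensions agree and $E|x_t|^2\le a$, then $|\operatorname{ave}x_t^\top x_t'-Ex_t^\top x_t'|\lesssim\sqrt{az/T}+z/T$.*

*(b) If both dimensions are at most $k$, then $\|\operatorname{ave}x_tx_t'^\top-Ex_tx_t'^\top\|\lesssim\sqrt{(k+z)/T}+(k+z)/T$.*

*Proof.* Stack the two series as $U\zeta$ and $U'\zeta$ with $\zeta$ standard normal. By (A.4), $\|U\|,\|U'\|\lesssim1$. Also $\|U\|_F^2\le aT$. The Hanson–Wright inequality for $\zeta^\top U^\top U'\zeta$ gives (a). Part (b) follows by applying (a) to one-dimensional projections from nets of the unit spheres. ∎

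For $K\succeq0$ put $\nu(K)=\sum_j\min\{1,\lambda_j(K)\}$. Write

$$\lambda_j=\lambda_j(\operatorname{Var}\xi_t),\qquad \pi_j=\min(1,\lambda_j),\qquad \nu=\sum_j\pi_j.$$

**Lemma A.2.** *We have $\nu\ge1$, $\lambda_j\lesssim M^\kappa j^{-\kappa-1}$, and $\lambda_j=0$ for $j>rd$. If $\delta$ is below a small constant, then $\nu\lesssim nR_0$.*

*Proof.* The first claim follows from $\sum_j\lambda_j\ge1$, and the third from the rank assumption. Applying (A.1) to $f_t$ gives $\sum_{j>J_\ell}\lambda_j\lesssim(M/J_\ell)^\kappa$. Together with $\sum_j\lambda_j\lesssim M^\kappa$, this gives the second claim.

With $K=D^{-1/2}\operatorname{Var}(\xi_t)D^{-1/2}$, the covariance of $\xi_t-\xi_t^o$ is $D^{1/2}K(I+K)^{-1}D^{1/2}$. Its trace is comparable to $\nu$. Conditional expectation is a linear contraction, so the fields $\xi_t^o$ and $\xi_t-\xi_t^o$ have Hölder norm $O(\sqrt b)$. Now (A.2) gives $\nu\lesssim nR_0+\delta$, and $\delta$ can be absorbed because $\nu\ge1$. ∎

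**Lemma A.3.** *Let $g,g'$ be jointly Gaussian and centered, with covariances $K,K'$. Let $e\sim N(0,D)$ be independent of them, where $D$ is block diagonal with eigenvalues of order one.*

*(a) We have*

$$E|E(g\mid g+e)-E(g'\mid g'+e)|^2\lesssim\|\operatorname{Var}(g-g')\|\{\nu(K)+\nu(K')\}.$$

*(b) Suppose each diagonal block of $K$ has rank at most $r$. Let $\hat D$ be block diagonal, independent of $(g,e)$, with eigenvalues of order one. Suppose $\|\hat D_i-D_i\|\le\eta_i+X_i$ with $\eta_i$ deterministic. Then*

$$E|K(K+\hat D)^{-1}(g+e)-E(g\mid g+e)|^2\lesssim\sum_i\eta_i^2+\nu(K)\max_iEX_i^2.$$

*Proof.* (a) After whitening we may take $D=I$. Write $g=U\zeta$ and $g'=U'\zeta$ with $\zeta$ standard normal. Put $V=U-U'$, $\Sigma=I+K$ and $A=I-\Sigma^{-1}$, and define $\Sigma',A'$ likewise. The difference of the predictors is $AV\zeta+(A-A')(g'+e)$, and

$$(A-A')\Sigma'^{1/2}=\Sigma^{-1}(UV^\top+VU'^\top)\Sigma'^{-1/2}.$$

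Now use $\|A\|_F^2\le\nu(K)$, $\|\Sigma^{-1}U\|_F^2\le\nu(K)$ and $\|U'^\top\Sigma'^{-1/2}\|_F^2\le\nu(K')$.

(b) Put $A=K(K+D)^{-1}$. The difference is $A(D-\hat D)(K+\hat D)^{-1}(g+e)$. Given $\hat D$, the vector $(K+\hat D)^{-1}(g+e)$ has covariance at most $CI$. The mean square is therefore at most $C\sum_i\|A_{\cdot i}\|_F^2E\|D_i-\hat D_i\|^2$, where $A_{\cdot i}$ is the $i$-th block column. Whitening shows that $\|A\|\lesssim1$ and $\|A\|_F^2\lesssim\nu(K)$. The identity

$$K(K+D)^{-1}=(I+KD^{-1})^{-1}KD^{-1} \tag{A.5}$$

shows that $A_{\cdot i}$ has rank at most $r$, so $\|A_{\cdot i}\|_F\lesssim1$. ∎

**Lemma A.4.** *Apply the clipped estimator (3) to data with $q\le T$ variables and signal $g_t$. Put $\eta_i=\min\{1,\max_lE|g_t(s_i)-\mathcal I_lg_t(s_i)|^2\}$. The error at site $i$ has spectral norm at most $C\eta_i+X_i$, where $EX_i^6\lesssim(q/T)^3$.*

*Proof.* If $\eta_i=1$, clipping gives the claim. Otherwise both residuals in (3) have covariance at most $CI$. The only nugget they share is the one at $s_i$, so the mean of (3) is within $\eta_i$ of the true nugget covariance. Lemma A.1(b) bounds the fluctuation. By Weyl's inequality, clipping at most doubles the error. ∎

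### A.2 Multiscale thresholding

Define

$$\mathcal F_\tau(X)=\sum_j\min\{\sigma_j^2(X),\tau^2\}=\min_{X'}\{\tau^2\operatorname{rank}X'+\|X-X'\|_F^2\},\qquad \mathcal F_\infty(X)=\|X\|_F^2 .$$

This functional is increasing in $XX^\top$, invariant under transposition, and subadditive up to a factor two. Multiplying $X$ on either side by a matrix of bounded norm increases it by at most a constant factor.

Let $\mathcal D_\tau(Z)=\sum_j(\sigma_j(Z)-\tau)_+^2$. This is the squared Frobenius distance from $Z$ to the spectral ball of radius $\tau$. It does not increase on passing to a submatrix, and $\mathcal D_{2\tau}(Z+Z')\le2\mathcal D_\tau(Z)+2\mathcal D_\tau(Z')$.

**Lemma A.5.** *If $\hat X$ is obtained by soft thresholding the singular values of $X+Z$ at $\tau$, then $\|\hat X-X\|_F^2\lesssim\mathcal F_\tau(X)+\mathcal D_{\tau/2}(Z)$.*

*Proof.* Soft thresholding is a proximal map, so it is 1-Lipschitz in Frobenius norm. We may thus assume $\|Z\|\le\tau/2$. Let $X_k$ keep the $k$ singular values of $X$ that exceed $\tau/2$. Then $\hat X-X_k$ has rank at most $2k$ and norm at most $2\tau$. Finally, $k\tau^2+\|X-X_k\|_F^2\le4\mathcal F_\tau(X)$. ∎

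For $K\succeq0$ put

$$\Sigma_0=I+K,\qquad A=K\Sigma_0^{-1},\qquad H=A\Sigma_0^{1/2}.$$

The next lemma says that coordinates that matter little as outputs of kriging also matter little as inputs.

**Lemma A.6.** *For every orthogonal projection $Q$ and every $\tau\in(0,\infty]$, $\mathcal F_\tau(AQ\Sigma_0^{1/2})\lesssim\mathcal F_\tau(QH)$.*

*Proof.* We have $\Sigma_0=I+A+H^2\preceq2I+H^2$. The left side is therefore at most $\mathcal F_\tau([\sqrt2AQ,\ AQH])$. Both $(AQ)^\top=QH\Sigma_0^{-1/2}$ and $AQH$ are products of $QH$ with a contraction. ∎

Let $P_\ell$ project on the coordinates of level at most $\ell$, and put $Q_\ell=I-P_{\ell-1}$, with $P_{-1}=0$.

**Lemma A.7.** *Suppose $\Sigma=\operatorname{Var}u_t=\Sigma_0+\Delta'+\Delta''$, where $I+\Delta'+\Delta''$ has eigenvalues in $[C_0^{-4},C_0^4]$. If $C_\tau$ is large enough and $\tau_0\le1$, then for every $0\le\ell_*\le\bar\ell+1$,*

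$$E\operatorname{ave}|\hat\theta_t-Au_t|^2\lesssim\|Q_{\ell_*}H\|_F^2+\sum_{\ell<\ell_*}\mathcal F_{\tau_\ell}(Q_\ell H)+\frac1T+\|\Delta''\|_F^2+\sum_{\ell\le\bar\ell}\tau_\ell^{-4}\sum_j\sigma_j^6(\Delta'P_\ell).$$

*Proof. Discarded coordinates.* Write $\bar u_t=Pu_t$, and let $\bar A,\bar H$ correspond to $PKP^\top$. Let $\Pi$ project on the row space of $P\Sigma_0^{1/2}$. Direct multiplication gives $PH\Pi=\bar AP\Sigma_0^{1/2}$. Consequently $\bar H^2\preceq PH^2P^\top$, and

$$(PA-\bar AP)\Sigma_0^{1/2}=PH(I-\Pi)=PAQ_{\bar\ell+1}\Sigma_0^{1/2}(I-\Pi).$$

By Lemma A.6 and $\Sigma\preceq C\Sigma_0$,

$$E|Au_t-P^\top\bar A\bar u_t|^2\lesssim\|Q_{\bar\ell+1}H\|_F^2\le\|Q_{\ell_*}H\|_F^2.$$

No term of the claimed bound increases when we restrict to the retained coordinates. We may therefore assume that none are discarded. The dimension is then at most $T/C_\tau^2$.

*Noise.* By Lemma A.1(b), the event $\mathcal G=\{\Sigma/2\preceq S\preceq2\Sigma\}$ has probability at least $1-2e^{-cT}$. On $\mathcal G$ we have $\lambda_{\min}(S)\ge1/C_\tau$, the loss equals $\|\hat\Theta-AL\|_F^2$, and

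$$\tilde\Theta-AL=\Sigma_0^{-1}(S-\Sigma_0)L^{-\top}=Z+Z'+Z''.$$

The three terms correspond to $S-\Sigma$, $\Delta'$ and $\Delta''$. Since $\|L^{-1}\|\lesssim1$ and thresholding is 1-Lipschitz, $Z''$ contributes $O(\|\Delta''\|_F^2)$.

Both blocks of level $\ell$ lie in the leading $n_\ell\times n_\ell$ corner. An upper triangular matrix $U$ satisfies $UP_\ell=P_\ell UP_\ell$. Taking $U=L^{-\top}$ gives $\sigma_j(Z'P_\ell)\lesssim\sigma_j(\Delta'P_\ell)$, and so

$$\mathcal D_{\tau_\ell/4}(P_\ell Z'P_\ell)\lesssim\tau_\ell^{-4}\sum_j\sigma_j^6(\Delta'P_\ell).$$

Let $\Sigma=L_0L_0^\top$ be the Cholesky factorization. The matrix $U=L_0^\top L^{-\top}$ is upper triangular, with $\|U\|\le\sqrt2$ on $\mathcal G$. Hence

$$P_\ell ZP_\ell=\big[P_\ell\Sigma_0^{-1}(S-\Sigma)L_0^{-\top}P_\ell\big]UP_\ell .$$

The bracket is the centered sample cross-covariance of $P_\ell\Sigma_0^{-1}u_t$ and $P_\ell L_0^{-1}u_t$. These vectors have at most $J_\ell$ nonzero coordinates and bounded covariances. Apply Lemma A.1(b) with $J_\ell+z$ in place of $z$, and integrate over $z$. For large $C_\tau$ this gives

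$$E\,1_{\mathcal G}\mathcal D_{\tau_\ell/4}(P_\ell ZP_\ell)\lesssim J_\ell e^{-J_\ell}/T.$$

The sum over $\ell$ is $O(1/T)$.

*Approximation.* The row block of $AL$ at level $\ell$ is a submatrix of $Q_\ell AL$. Since $L$ is lower triangular, the column block is a submatrix of $ALQ_\ell=AQ_\ell LQ_\ell$. On $\mathcal G$ we have $LL^\top\preceq C\Sigma_0$. By Lemma A.6, $\mathcal F_{\tau_\ell}$ of either block is $O(\mathcal F_{\tau_\ell}(Q_\ell H))$.

Similarly, the blocks of all levels $\ell\ge\ell_*$ have total squared Frobenius norm at most

$$\|Q_{\ell_*}AL\|_F^2+\|ALQ_{\ell_*}\|_F^2\lesssim\|Q_{\ell_*}H\|_F^2.$$

Summing Lemma A.5 over the blocks proves the bound on $\mathcal G$.

*The complement of $\mathcal G$.* If $\lambda_{\min}(S)<1/C_\tau$, the loss is $\operatorname{ave}|\Sigma_0^{-1}u_t|^2$. Otherwise it is at most a constant times

$$\operatorname{ave}|\Sigma_0^{-1}u_t|^2+\|L^{-1}\|_F^2+\sum_{\ell\le\bar\ell}J_\ell\tau_\ell^2.$$

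In both cases the loss has second moment $O(T^2)$. The complement thus contributes $O(Te^{-cT/2})=O(1/T)$. ∎

### A.3 Upper bound

Put $\xi_t^\parallel=(I_n\otimes\hat B\hat B^\top)\xi_t$ and $\xi_t^\perp=\xi_t-\xi_t^\parallel$. Treating $\hat B$ as fixed, define

$$\omega=\|\operatorname{Var}\xi_t^\perp\|,\qquad\bar\omega=\operatorname{tr}\operatorname{Var}\xi_t^\perp,$$

$$\Psi_\ell=\min\Big\{\nu\sqrt{J_\ell/T},\ \min_{j\ge0}\big[jJ_\ell/T+\pi_{j+1}\{(M/J_\ell)^\kappa+\bar\omega\}\big]\Big\}.$$

**Lemma A.8.** *Let $p\le T$ and $\tau_0\le1$. Let $\hat B$ be any $p\times r$ matrix with orthonormal columns computed from the segment of Step 1, and let $\ell_*\le\bar\ell+1$ depend on $\hat B$. Then*

$$n\,\mathrm{Reg}\lesssim E\Big\{\nu\Big(\omega+\frac pT\Big)+\delta+\Big(\frac M{J_{\ell_*}}\Big)^\kappa+\sum_{\ell<\ell_*}\Psi_\ell\Big\},$$

*where the right side is maximized over the eight target segments.*

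*Proof.* By (A.1) for $\xi^o_t$ and by (A.2), it suffices to bound $E\operatorname{ave}|\check\xi_t-\xi_t^o|^2$.

*Independent segments.* This loss is at most $C\operatorname{ave}|y_t|^2$, because $\|\hat\Theta\|_F\le\|\tilde\Theta\|_F\le(1+C_\tau)\|L\|_F$ whenever $\hat\Theta$ is used. The latter bound has second moment $O(n^2p^2)$. The joint law of the four segments is within $3\beta(\lceil T/8\rceil)$ of the product law in total variation (Yu, 1994). By Cauchy–Schwarz, passing to the product law changes the expected loss by $O(1/T)$. We do so, and we condition on $\hat B$.

*Nugget biases.* In Step 2, (A.1) gives $\sum_i\eta_i^2\lesssim\delta$. In Step 3 the signal is

$$g_t=G\xi_t=(I_n\otimes\hat B^\top)\xi_t+G\xi_t^\perp .$$

The first summand is a smooth field. For the second, put $v_i=E|\xi^\perp_t(s_i)|^2$, so that $v_i\le r\omega$. The $j$-th eigenvalue of $\operatorname{Var}\xi^\perp_t$ is at most $\min(\omega,\lambda_j)$, so $\sum_iv_i\le\max(1,\omega)\nu$. Thus $\sum_i\min(1,v_i)^2\le r\omega\nu$. Each residual in (3) involves boundedly many sites, and each site enters boundedly many residuals. In Step 3 we therefore have

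$$\textstyle\sum_i\eta_i^2\lesssim\delta+\omega\nu. \tag{A.6}$$

*A chain of predictors.* We pass from $\xi_t^o$ to $\check\xi_t$ in five moves. Every signal covariance that appears has $j$-th eigenvalue $O(\lambda_j)$.

1. Replace $\xi_t^o$ by $E(\xi_t^\parallel\mid y_t^\parallel)$, where $y_t^\parallel=\xi_t^\parallel+\varepsilon_t$. By Lemma A.3(a), the mean squared change is $O(\omega\nu)$.

2. Replace this by $E(\xi_t^\parallel\mid Gy_t^\parallel)$, its best approximation by a function of $Gy_t^\parallel$. By (A.5), kriging with $\hat D$ in place of $D$ is one such function. By Lemmas A.3(b) and A.4, the change is $O(\delta+\nu p/T)$.

3. The last predictor equals $(I_n\otimes\hat B)E(G\xi_t^\parallel\mid Gy_t^\parallel)$. Replace it by $(I_n\otimes\hat B)E(g_t\mid z_t)$. By Lemma A.3(a), the change is $O(\omega\nu)$.

4. Use $\hat\Omega$ in place of $\Omega$. By Lemmas A.3(b) and A.4 and by (A.6), the change is $O(\delta+\omega\nu+\nu/T)$. The result is $(I_n\otimes\hat B)\hat\Omega^{1/2}OAu_t$, where $K=\operatorname{Var}(O^\top\hat\Omega^{-1/2}g_t)$.

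5. Replace $Au_t$ by $\hat\theta_t$, and apply Lemma A.7 conditionally on Steps 1–3.

It remains to bound the terms of Lemma A.7.

*The terms in $\Delta'$ and $\Delta''$.* Split each block $\hat\Omega_i^{-1/2}\Omega_i\hat\Omega_i^{-1/2}-I$ into two scalar multiples of itself, of norms $O(X_i)$ and $O(\eta_i)$. Rotation by $O$ gives $\Delta'$ and $\Delta''$. Then (A.6) bounds $\|\Delta''\|_F^2$. By convexity,

$$\sum_j\sigma_j^6(\Delta'P_\ell)=\operatorname{tr}(P_\ell\Delta'^2P_\ell)^3\le\operatorname{tr}(P_\ell\Delta'^6)\lesssim\sum_iX_i^6\operatorname{tr}(OP_\ell O^\top)_{ii}.$$

Since $\hat\Omega$ is block diagonal and well conditioned, the last trace is at most a constant times the $i$-th diagonal entry of the projection on $\mathcal W_\ell$. These entries are deterministic and sum to at most $J_\ell$. The expectation of the display is thus $O(J_\ell T^{-3})$. Multiplying by $\tau_\ell^{-4}$ and summing gives $O(1/T)$.

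*The terms in $H$.* Write $O^\top\hat\Omega^{-1/2}g_t=(U_1+U_2)\zeta$, with $\zeta$ standard normal, according to the two summands of $g_t$. Then $\|Q_\ell U_1\|_F^2\lesssim(M/J_\ell)^\kappa$ by (A.1), while $\|U_2\|^2\lesssim\omega$ and $\|U_2\|_F^2\lesssim\bar\omega$. Moreover,

$$H=(U_1+U_2)W,\qquad W=(U_1+U_2)^\top\Sigma_0^{-1/2},\qquad \sigma_j^2(W)=\lambda_j(A)\lesssim\pi_j .$$

It follows that $\|Q_\ell H\|_F^2\lesssim(M/J_\ell)^\kappa+\omega\nu$. Truncating $W$ at rank $j$ bounds $\mathcal F_{\tau_\ell}(Q_\ell H)$ by a constant times the second entry of $\Psi_\ell$. Finally, $\sigma_j(H)\le\lambda_j(K)$, so $\mathcal F_\tau(H)\le\tau\nu(K)$ for $\tau\le1$. This gives the first entry. ∎

**Proof of Theorem 5.7(i).** If $\rho$ is small, then $\kappa>1$, $p\le T$, $M\le T$, $\tau_0\le1$, and $\delta$ is small.

*The variable loadings.* Write $Y_t^{(l)}=F_t^{(l)}B^\top+N_t^{(l)}$, the sum of signal and nugget. The matrices $N_t^{(1)},N_t^{(2)}$ are independent of each other and of the signal, and their vectorized covariances are bounded. Then $\hat M_B=B\hat\Lambda B^\top+Z$, where $\hat\Lambda$ is the symmetric part of $\operatorname{ave}F_t^{(1)\top}F_t^{(2)}$.

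By (A.1), $\Phi F_t^{(l)}$ differs from $[f_t(s_1),\dots,f_t(s_n)]^\top$ by $O(n4^{-\ell_0}+1)$ in mean squared Frobenius norm. For large $\ell_0$, (A.3) and Lemma A.1 give $\hat\Lambda\succeq cnI$ outside an event of probability $O(e^{-cT})$. The matrix $Z$ is a sum of boundedly many sample cross-covariances with mean zero, so Lemma A.1(b) gives $E\|Z\|^2\lesssim nbp/T$.

By Weyl's inequality, $\|(I-\hat B\hat B^\top)B\hat\Lambda B^\top\|\le2\|Z\|$. When $\hat\Lambda\succeq cnI$, Assumption 5.5 therefore gives

$$\bar\omega\lesssim n\|(I-\hat B\hat B^\top)B\|^2\lesssim\|Z\|^2/(nb).$$

In all cases $\bar\omega\lesssim M^\kappa\le T^\kappa$. Hence $E\omega\le E\bar\omega\lesssim p/T$.

*The sum over levels.* Let $\ell_*$ be the first level $\ell\le\bar\ell$ with $(M/J_\ell)^\kappa\le\bar\omega$, or $\bar\ell+1$ if there is none. Then

$$(M/J_{\ell_*})^\kappa\lesssim\bar\omega+(M/T)^\kappa\le\bar\omega+\rho_A.$$

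For $\ell<\ell_*$ and $J=J_\ell$ we have

$$\Psi_\ell\lesssim jJ/T+\pi_{j+1}(M/J)^\kappa\qquad\text{for every integer }j\ge0. \tag{A.7}$$

Use $\pi_{j+1}\le\nu/(j+1)$ and $j=\lfloor\{(M/J)^\kappa T/J\}^{1/2}\rfloor$ to get

$$\Psi_\ell\lesssim\nu(M/T)^{1/2}(M/J)^{(\kappa-1)/2}. \tag{A.8}$$

Apply (A.8) for $J>M$ and $\Psi_\ell\le\nu\sqrt{J/T}$ for $J\le M$. Both sums are geometric, so $\sum\Psi_\ell\lesssim\nu(M/T)^{1/2}$.

Next put $k=d\wedge M$. We claim that $\pi_j\lesssim\nu k^\kappa j^{-\kappa-1}$. For $k=M$ this is Lemma A.2. For $k=d$ it follows from $\pi_j\le\nu/j$ and $\pi_j=0$ for $j>rd$. Define

$$J_*=(M^\kappa T/k^2)^{1/(\kappa+1)},\qquad \rho_*=\frac{kJ_*}T=k^{\frac{\kappa-1}{\kappa+1}}\Big(\frac MT\Big)^{\frac\kappa{\kappa+1}} .$$

For $J\le J_*$, take $j=\lfloor k(J_*/J)^{(\kappa+1)/(\kappa+2)}\rfloor$ in (A.7). This gives $\Psi_\ell\lesssim\nu\rho_*(J/J_*)^{1/(\kappa+2)}$. For $J>J_*$, (A.8) reads $\Psi_\ell\lesssim\nu\rho_*(J_*/J)^{(\kappa-1)/2}$. Hence $\sum\Psi_\ell\lesssim\nu\rho_*$ as well.

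Lemma A.8 now gives $n\,\mathrm{Reg}\lesssim\nu\rho$, and Lemma A.2 completes the proof. ∎

### A.4 Lower bound

**Lemma A.9.** *Let $\Gamma$ be a $J\times k$ matrix with independent entries uniform on $\{\pm\sigma\}$, and put $V=Jk\sigma^2$. For $t\le T'$ one observes*

$$u_t=\alpha x_t+\zeta_t,\qquad v_t=\chi\Gamma x_t+\zeta_t',$$

*where $\chi\in\{0,1\}$ and $x_t,\zeta_t,\zeta_t'$ are standard normal, independent of each other, over time, and of $\Gamma$. Suppose $k\le\min(J,T')$ and $\bar\alpha=\alpha^2/(1+\alpha^2)\in[c_1/k,1/k]$. There is $\epsilon>0$, depending only on $c_1$, such that if*

$$V\le\epsilon\qquad\text{and}\qquad\chi T'V\le\epsilon Jk^2,$$

*then every estimator of $\mu_t=E(\Gamma x_t\mid\Gamma,u_t,v_t)$ satisfies $\frac1{T'}\sum_tE|\hat\mu_t-\mu_t|^2\ge c_1V/(4k)$.*

*Proof.* Put $m_t=E(x_t\mid u_t)\sim N(0,\bar\alpha I)$ and $m_t'=E(x_t\mid\Gamma,u_t,v_t)$. Then

$$E(|m_t'-m_t|^2\mid\Gamma)=\operatorname{tr}\big[(1+\alpha^2)^{-1}I-\{(1+\alpha^2)I+\chi\Gamma^\top\Gamma\}^{-1}\big]\le V.$$

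The standard bound for random sign matrices gives $E\|\Gamma\|^2\lesssim J\sigma^2=V/k$. Therefore $E|\mu_t-\Gamma m_t|^2\lesssim V^2/k\le\epsilon V/k$.

Given $(\Gamma,u_t)$, the law of $v_t$ is $N(\chi\Gamma m_t,\ I+\chi\Gamma\Gamma^\top/(1+\alpha^2))$. Its Kullback–Leibler divergence from $N(0,I)$ is at most $\chi(|\Gamma m_t|^2+\|\Gamma\Gamma^\top\|_F^2)$. The mutual information $\mathcal J$ between $\Gamma$ and the data is thus $O(\chi T'V/k)$.

Let $\bar\Gamma$ be the posterior mean. Pinsker's inequality and the independence of the entries of $\Gamma$ give

$$E\|\bar\Gamma\|_F^2\le2\sigma^2\mathcal J\lesssim\epsilon V.$$

Also $\|\bar\Gamma\|_F^2\le V$, and $E\|\frac1{T'}\sum_tm_tm_t^\top\|^2\lesssim\bar\alpha^2$ because $k\le T'$. By Cauchy–Schwarz, $\frac1{T'}\sum_tE|\bar\Gamma m_t|^2\lesssim\sqrt\epsilon\,\bar\alpha V$.

Since $m_t$ is observed, the Bayes estimator of $\Gamma m_t$ is $\bar\Gamma m_t$. Its average risk is at least $(1-C\sqrt\epsilon)\bar\alpha V$. The average risk for $\mu_t$ is therefore at least $\frac12(1-C\sqrt\epsilon)\bar\alpha V-C\epsilon V/k$. ∎

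**Proof of Theorem 5.7(ii).** Let $\varphi$ be a smooth function with values in $[0,1]$, supported in the open unit square and equal to one on $[1/4,3/4]^2$. Let $\varphi_Q$ be its copy on a square $Q$ of side $h$.

Call $Q$ *large* if $h\ge2C_0n^{-1/2}$. In that case let $\psi_Q$ be $\varphi_Q$ scaled so that $\sum_i\psi_Q(s_i)^2=1$. Call $Q$ *empty* if its interior contains no site, and in that case scale so that $\|\psi_Q\|_{\mathcal S}^2=1/n$. In both cases $\|\psi_Q\|^2_{\mathcal S}\asymp1/n$, and $\psi_Q$ has height of order $(nh^2)^{-1/2}$.

Take $J$ disjoint squares of either kind, with side of order $J^{-1/2}$, and centered variables $\vartheta_l$ of variance at most $V/J$. Each bump of $b^{-1/2}\sum_l\vartheta_l\psi_{Q_l}$ has mean squared height $O(V/M^\kappa)$. This field thus has Hölder norm at most one provided

$$V\le c(M/J)^\kappa. \tag{A.9}$$

Let the time points be independent, $D_i=I$ and $B=\sqrt b(I_r,0)^\top$. Let $Q_0$ be one quadrant of $\mathcal S$. Place $Q_1,\dots,Q_J$ in a second quadrant and, if $k\ge2$, large squares $Q_1',\dots,Q_k'$ of side of order $k^{-1/2}$ in a third. Given $\Gamma$, let the $r$ coordinates of $f_t$ be independent copies of

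$$\begin{cases}x\varphi_{Q_0}+b^{-1/2}\sum_l(\Gamma x)_l\psi_{Q_l},&k=1,\\[2pt] x_0\varphi_{Q_0}+b^{-1/2}\alpha\sum_{j=1}^kx_j\psi_{Q_j'}+b^{-1/2}\sum_l(\Gamma x)_l\psi_{Q_l},&k\ge2.\end{cases}$$

Here $x_0$ and $x\in\mathbb R^k$ are independent standard normal. For $k\ge2$ we take $\alpha^2=c/k$ with $c$ small. For $k=1$ put $\alpha^2=b\sum_i\varphi_{Q_0}(s_i)^2\ge1$.

The spatial rank is one or at most $k+1$, respectively. The bump on $Q_0$ ensures Assumption 5.5. Assumption 5.3 holds under (A.9) and $k\le M$. If $V\le1$, then $R_0\lesssim1/n$, as one sees by fitting the bump on $Q_0$ by least squares and predicting zero elsewhere.

The inner products of the data with the site values of the bumps form the experiment of Lemma A.9 with $T'=rT$. We have $\chi=1$ if the $Q_l$ are large and $\chi=0$ if they are empty. The rest of the data is independent of this experiment. The coefficients of $\xi_t^o$ on the $\psi_{Q_l}$ are the $\mu_t$. So whenever the lemma applies,

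$$\sup_\Gamma\mathrm{Reg}/R_0\gtrsim V/k. \tag{A.10}$$

*The first term.* Divide the second quadrant into at least $2n$ congruent squares of side of order $n^{-1/2}$. At least $n$ are empty. Take $J=n$, $k=1$ and $V=c\min(1,\delta)$. Then (A.10) gives the bound $c\min(1,\delta)$. This proves the theorem if $\kappa\le1$, since then $\delta\ge1$. Assume from now on that $\kappa>1$.

*The third term.* Put $k_*=\max\{1,\min(d,M,\sqrt{T/M})\}$. Take $k=1$ if $k_*<3$, and $k=\lfloor k_*\rfloor-1$ otherwise. Take

$$J=\big\lceil\max\{M,(M^\kappa T/k^2)^{1/(\kappa+1)}\}\big\rceil,\qquad V=c(M/J)^\kappa .$$

For small $c$, (A.9) and the conditions of Lemma A.9 hold, and $V/k\asymp\min(1,\rho_A)$. If $J\le c'n$ for a small $c'$, all the squares can be chosen large and (A.10) applies. If $J>c'n$, then $V/k\lesssim\min(1,\delta)$, which is already covered.

*The second term.* If $p=r$, then $\min(1,p/T)\lesssim\min(1,\rho_A)$. Otherwise take $f_t=\varphi_{Q_0}x_t$ with $x_t\sim N(0,I_r)$, and put $k=1$, $J=p-r$ and $V=\epsilon\min(1,J/T)$. Place $\Gamma/\{\sum_i\varphi_{Q_0}(s_i)^2\}^{1/2}$ in the last $p-r$ entries of the first column of $B$. Then $bI\preceq B^\top B\preceq2bI$, and the last $p-r$ signal variables are $\Gamma x_{t1}\psi_{Q_0}$. Again $R_0\lesssim1/n$, and Lemma A.9 applies with $T'=T$. This gives the bound $c\min(1,p/T)$.

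The largest of the three bounds has the order of $\min(1,\rho)$. ∎

### A.5 Space-time efficiency

**Proof of Theorem 5.6.** Condition (5) is equivalent to $\rho\to0$. For independent time points, $\mathrm{Risk}/R_\infty=1+\mathrm{Reg}/R_0$. Necessity therefore follows from Theorem 5.7(ii).

For sufficiency, fix a location $s$ and a variable $j$. Let $q(\phi,g)$ be the spectral density of $\xi_{tj}(s)-g^*y_t$, for $g\in\mathbb C^{np}$. It is convex in $g$, and $q(\phi,g)\le e^{C_0|\phi-\phi'|}q(\phi',g)$. Let $g(\phi)$ be its minimizer. The space-time kriging error at $(s,j)$ is $\int q(\phi,g(\phi))\,d\phi$, and

$$q(\phi,g(\phi'))\le e^{2C_0|\phi-\phi'|}q(\phi,g(\phi)). \tag{A.11}$$

Taking $\phi'=0$ shows that $R_0\le e^{2\pi C_0}R_\infty$.

Let $R_w$ be the risk of kriging from $y_{t-w},\dots,y_{t+w}$. The Fejér mean of $g(\cdot)$ of degree $w$ defines a predictor from this window. By convexity and (A.11),

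$$R_w\le R_\infty\int_{-\pi}^{\pi}e^{2C_0|\phi|}\mathcal K_w(\phi)\,d\phi=:(1+\epsilon_w)R_\infty,$$

where $\mathcal K_w$ is the Fejér kernel of unit mass. The number $\epsilon_w$ depends only on $w$ and $C_0$, and it tends to zero.

Fix $w$. By the two-sided bound (A.4), the stacked model satisfies Assumptions 5.2, 5.3 and 5.5 and the upper bound in (A.4). It has the same $b$ and $M$, and its constants depend on $w$. It also satisfies the required mixing bound, since $(T-2w)/8-2w\ge\lceil T/10\rceil$ for large $T$. The proof of Theorem 5.7(i) therefore applies to it.

Its spatial kriging risk is at most $(2w+1)R_0$, so its regret is $o(R_\infty)$ uniformly. The middle block of its spatial kriging predictor has risk $R_w$. The $2w$ boundary times contribute at most $4wR_0/T$ plus twice the regret of the unstacked predictor, which is also $o(R_\infty)$. By Minkowski's inequality,

$$\limsup_{n\to\infty}\ \sup_{\mathcal P_\infty}\mathrm{Risk}/R_\infty\le1+\epsilon_w .$$

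A diagonal argument lets $w\to\infty$ slowly. ∎

### A.6 Factors of arbitrary strength

**Proof of Theorem 5.8(i) and (ii).** Necessity follows from $\mathcal P_d\subset\mathcal P_d^+$. For sufficiency, the two conditions that define $\mathcal P_d^+$ are preserved by stacking. By the argument of Section A.5, it is enough to obtain $\mathrm{Reg}=o(R_0)$ uniformly.

Take $M\ll J_{\ell_*}\ll T$ in Lemma A.8 and use the first entry of $\Psi_\ell$. With Lemma A.2, this gives $\mathrm{Reg}/R_0\lesssim E\omega+o(1)$. It remains to construct $\hat B$ with $E\omega\to0$. We may assume $p>r$.

In Step 1, let $J=J_{\ell_0}$ now grow, with $M\ll J\ll T$. For part (ii) require also $pJ\ll T$. Let $\Xi_t$ be the $n\times p$ matrix of signal values. For $v\in\mathbb R^p$ define

$$\hat q(v)=\sup_{\Pi}\operatorname{ave}\langle\Pi Y_t^{(1)}v,\Pi Y_t^{(2)}v\rangle,\qquad q(v)=\sup_\Pi E|\Pi\Phi^\top\Xi_tv|^2 .$$

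For part (i), $\Pi$ ranges over all orthogonal projections of rank one. For part (ii), $\Pi=I$. Let $\hat B$ minimize the supremum of $\hat q(v)$ over unit vectors $v\perp\hat B$. For $\Pi=I$ this is the eigenvector computation of Step 1, by the Courant–Fischer theorem.

We claim that outside an event of probability $O(e^{-\sqrt T})$,

$$|\hat q(v)-q(v)|\le\epsilon_n+q(v)/2\quad\text{for all unit }v, \tag{A.12}$$

where $\epsilon_n\ge0$ is random and $E\epsilon_n\to0$.

Write $Y_t^{(l)}=S_t^{(l)}+N_t^{(l)}$, the sum of signal and nugget. By (A.1), $E\|S_t^{(l)}-\Phi^\top\Xi_t\|_F^2\lesssim\delta$. For each $\Pi$ the bias is therefore $O(\sqrt{\delta q(v)}+\delta)$. For the fluctuations we use a standard fact: the supremum of a multilinear form in at most four unit vectors is at most twice its maximum over $1/8$-nets. In dimension $k$ such a net needs at most $17^k$ points.

*Case $\Pi=aa^\top$.* The pair $(S_t^{(1)},S_t^{(2)})$ spans at most $2J$ dimensions, so it can be whitened to a standard normal vector $x_t$ of that dimension. Thus $a^\top S_t^{(l)}v=h_l^\top x_t$ with $|h_l|^2\lesssim q(v)+\delta$. The centered signal–signal, signal–nugget and nugget–nugget averages are values of multilinear forms in $(h,h')$, $(h,a,v)$ and $(a,v,a',v')$, respectively. By Lemma A.1(a) and a union bound, their norms are $O(\{(J+p+\sqrt T)/T\}^{1/2})=o(1)$. This proves (A.12).

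*Case $\Pi=I$.* Here $|v|_*^2=|v|^2+q(v)$ defines a Euclidean norm, and $E|S_t^{(l)}v|^2\lesssim|v|_*^2$. By Lemma A.1(a) with bounded $a$, the centered bilinear forms that involve a signal have $|\cdot|_*$-norm $O(\{(p+\sqrt T)/T\}^{1/2})$. By the same lemma with $a\lesssim J$,

$$E\|\operatorname{ave}N_t^{(1)\top}N_t^{(2)}\|\lesssim\sqrt{pJ/T}\to0 .$$

This proves (A.12) again.

Since $q$ vanishes on the orthogonal complement of the columns of $B$, (A.12) shows that the minimized supremum is at most $\epsilon_n$. Hence $q(v)\le4\epsilon_n$ for all unit $v\perp\hat B$.

The rows of $\Xi_t(I-\hat B\hat B^\top)$ lie in a fixed subspace of dimension at most $r$ that is orthogonal to $\hat B$. Summing over an orthonormal basis of it and using (A.1), we get $\omega\lesssim\epsilon_n+(M/J)^\kappa$. On the exceptional event, $\omega\lesssim M^\kappa\le T^\kappa$. Therefore $E\omega\to0$. ∎

**Proof of Theorem 5.8(iii).** Take $J=\lfloor cM\rfloor$ disjoint large squares of side of order $J^{-1/2}$. Consider

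$$\xi_t(s)=x_t\,v\sum_la_l\psi_{Q_l}(s),\qquad D_i=I.$$

For small $c$, (A.9) holds with $V=1$, so this law belongs to $\mathcal P_1^+$. It has $R_0\asymp1/n$. Kriging replaces $x_t$ by a variable $m_t$ with $Em_t^2=Em_tx_t=1/2$.

We use Gaussian cloning, as in Brennan, Bresler and Huleihel (2018). Given data from (6), draw independent standard normal matrices $N_t'$ and put $Z_t^\pm=(Z_t\pm N_t')/\sqrt2$. The noise parts of $Z^+$ and $Z^-$ are independent. Use $Z_t^+$ as the coefficients on the site vectors of the $\psi_{Q_l}$, and add standard normal noise on their orthogonal complement. Under the alternative, this produces data with the law above.

Run the predictor on these data. Draw $s_l'$ uniformly from the central square of $Q_l$ on which $\varphi_{Q_l}=1$. Let $\hat Z_t$ have rows $\hat\xi_t(s_l')^\top/\psi_{Q_l}(s_l')$. Under the alternative,

$$\frac1T\sum_tE\|\hat Z_t-m_tav^\top\|_F^2\lesssim n\,\mathrm{Reg}\to0 .$$

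Consider the statistic $\sum_t\langle\hat Z_t,Z_t^-\rangle/(\sum_t\|\hat Z_t\|_F^2)^{1/2}$, with $0/0=0$. Under the null it is conditionally standard normal or zero. Under the alternative it equals $\sqrt{T/2}\{1+o_p(1)\}$. Rejecting when it exceeds $T^{1/4}$ gives the test.

For an additive Gaussian model with random signal $X$, the projection of the likelihood ratio on polynomials of degree at most $k$ has squared norm $\sum_{j\le k}E\langle X,X'\rangle^j/j!$, where $X'$ is an independent copy (Kunisky, Wein and Bandeira, 2019, Theorem 2.6). In (6),

$$\langle X,X'\rangle=2\langle x,x'\rangle\langle a,a'\rangle\langle v,v'\rangle.$$

The odd moments vanish. The $2j$-th moments of the three independent inner products are at most $(2j-1)!!$ times $(T+2j)^j$, $J^{-j}$ and $p^{-j}$, respectively. For $2j\le k$ we have $(2j-1)!!\le k^j$ and $\{(2j-1)!!\}^2\le(2j)!$. The squared norm therefore lies between one and

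$$\sum_{j\ge0}\Big\{\frac{4k(T+k)}{Jp}\Big\}^j,$$

which tends to one. ∎
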